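# The statistical price of natural gradient steps in single neuron learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent and natural gradient descent discretize the same flow, and they are often treated as two implementations of one optimization geometry. Boffi, Tu and Slotine showed that a stochastic mirror method learns a single neuron at rate $n^{-1/2}$, or $1/n$ without label noise, for every strongly convex potential. We prove that these guarantees do not extend to natural gradient steps. For every $q$-norm potential with $1<q<2$, there is a two-dimensional problem on which no constant step size beats $n^{-1/3}$, or $n^{-1/2}$ without noise, up to logarithms. The same happens to stochastic gradient descent when positive weights receive a learning rate one percent larger than the others. For well-conditioned potentials with an $\alpha$-Hölder Hessian, $0<\alpha<1$, we determine the worst-case rate up to constants at every noise level. It is $n^{-(1+\alpha)/(3+\alpha)}$ with constant noise and $n^{-(1+\alpha)/2}$ without noise.

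## 1 Introduction

A first-order method acquires a geometry when its gradient is multiplied by the inverse of a position-dependent metric. If the metric is the Hessian of a potential $\psi$, the resulting flow has two standard implementations. Mirror descent takes Euler steps in the variable $\nabla\psi(w)$, and natural gradient descent (Amari, 1998) takes Euler steps in $w$. The two agree to first order in the step size.

Boffi, Tu and Slotine (2020) used a single neuron to explain how geometry affects generalization. They extend the GLM-tron of Kakade et al. (2011) to a flow, the Reflectron, and show that its mirror discretization keeps the guarantees of the flow. With one fresh example per step, their Theorems 5.1 and 5.2 give excess risk $O(n^{-1/2})$ under bounded noise and $O(1/n)$ for realizable data. The potential only needs to be strongly convex. If these rates are a property of the geometry, they should also hold for its other implementation.

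In this work, we show that they do not, and we find the rates that replace them. A single pass cannot remove discretization error by shrinking the step size $\lambda$, because $n$ examples advance the flow only to time $\lambda n$. With larger steps, the natural gradient update converts mean-zero sampling noise into a systematic force, which can stop learning altogether.

**Outline of results.** We first construct a planar learning problem on which the flow obeys a conservation law. Mirror steps preserve this law exactly, while natural gradient steps violate it in a consistent direction. We turn the violation into lower bounds that hold for all iterates and all their averages, even if the step size is tuned to the distribution. We then prove dimension-free upper bounds. The table lists the resulting worst-case excess risks, with tildes hiding logarithms.

| Step and geometry | Bounded noise | Realizable |
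|---|---|---|
| Mirror, any strongly convex potential (known) | $O(n^{-1/2})$ | $O(n^{-1})$ |
| Natural, $q$-norm potential, $1<q<2$ | $\tilde\Omega(n^{-1/3})$ | $\tilde\Omega(n^{-1/2})$ |
| Natural, sign-dependent learning rate | $\tilde\Theta(n^{-1/3})$ | $\tilde\Theta(n^{-1/2})$ |
| Natural, $\alpha$-Hölder Hessian, $0<\alpha<1$ | $\Theta(n^{-\frac{1+\alpha}{3+\alpha}})$ | $\Theta(n^{-\frac{1+\alpha}{2}})$ |

The second row concerns the potentials used in Corollaries 4.1 and 4.2 of Boffi et al. and in their experiments. The last two rows hold for metrics arbitrarily close to the Euclidean one.

### 1.1 Related work and significance

**Two discretizations of one flow.** The relation between the two updates is studied by Warmuth and Jagota (1997) and Raskutti and Mukherjee (2015). The closest works to ours are Gunasekar et al. (2018), who show that finite natural gradient steps lose the implicit bias of mirror descent, and Gunasekar et al. (2021), who argue that mirror descent is the more faithful discretization. Approximate mirror steps can still work well. The Prod update linearizes exponential weights and keeps its regret rate (Cesa-Bianchi et al., 2007), and Ghai et al. (2022) bound the regret of smooth reparameterizations of mirror descent. We know of no earlier sharp statistical rates that separate the two discretizations.

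**Noise-induced drift.** That state-dependent noise causes transport is classical in physics (Büttiker, 1987). In learning theory, such drifts explain implicit regularization (Blanc et al., 2020) and attraction to invariant sets (Chen et al., 2023). Pesme et al. (2021) compute the drift as an Itô correction in a mirror variable. We use the same mechanism. Our contribution is to determine its worst-case statistical cost, in discrete time and without a diffusion approximation.

**Preconditioned and inexact gradients.** The counterexamples of Reddi et al. (2018) for Adam use a preconditioner that depends on the current gradient. Ours is fixed before each example is drawn, so every step is a descent direction in expectation. Vernimmen and Glineur (2025) analyze deterministic relative errors in the gradient, and Fang et al. (2026) analyze stochastic preconditioners under heavy-tailed noise. Upper bounds of order $n^{-1/3}$ are familiar from analyses based on gradient domination (Fatkhullin et al., 2022), and our Theorem 5.4 uses that idea. Our lower bounds show that this slow rate occurs even in planar least squares.

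## 2 Problem setting and background

The learner receives i.i.d. examples $(x,y)\in\mathbb R^d\times[0,1]$ with $\mathbb E[y\mid x]=u(\langle\theta,x\rangle)$. The activation $u$ is known and $\theta$ is unknown. The excess risk of a parameter $w$ and the pseudogradient of an example are
$$\varepsilon(w)=\mathbb E\big(u(\langle w,x\rangle)-u(\langle\theta,x\rangle)\big)^2,\qquad g=\big(u(\langle w,x\rangle)-y\big)x .$$

**Assumption 2.1.** The activation $u:\mathbb R\to[0,1]$ is nondecreasing and 1-Lipschitz. The features, the target $\theta$ and the initialization have Euclidean norm at most 1. The noise level is at most $\nu\in[0,1]$, meaning that $\mathbb E(y-u(\langle\theta,x\rangle))^2\le\nu^2$.

This assumption holds throughout. The lower bounds use one more condition.

**Assumption 2.2.** On $[-1,1]$, the derivative $u'$ is even, 1-Lipschitz, and at least $\gamma>0$.

The logistic sigmoid qualifies. So does an activation equal to $(1+t)/2$ on $[-1,1]$, for which our examples are ordinary least squares problems.

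**Notation.** Unmarked norms are Euclidean or operator norms. The Bregman divergence is $d_\psi(w'\|w)=\psi(w')-\psi(w)-\langle\nabla\psi(w),w'-w\rangle$. We write $w^{(k)}$ for iterates and $w_i$ for coordinates. Within one step, a superscript $+$ marks the next value, $\Delta$ marks the increment, and expectations are conditional on the current point. All rates are expressed through
$$r_\alpha(n,\nu)=\max\Big\{(\nu^2/n)^{\frac{1+\alpha}{3+\alpha}},\ n^{-\frac{1+\alpha}{2}}\Big\},\qquad 0\le\alpha\le1 .$$
The first term attains the maximum exactly when $\nu^2\ge n^{-(1+\alpha)/2}$, and in that case $r_\alpha\le\nu^2$.

## 3 Continuous-time theory

Let $P(w)=\nabla^2\psi(w)^{-1}$. The Reflectron driven by a pseudogradient $g$ has the equivalent forms
$$\frac{d}{dt}\nabla\psi(w)=-g,\qquad \dot w=-P(w)g. \tag{1}$$
This section describes the learning problem behind all our lower bounds and the conservation law that (1) obeys on it.

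### 3.1 A planar problem

Let $a=(\frac12,-\frac12)$ and $b=(\frac12,\frac12)$. Fix a base point $o$, equal to $(0,0)$ or $(0,-\frac12)$, and use the coordinates
$$z=\langle w-o,a\rangle,\qquad v=\langle w-o,b\rangle,\qquad w=o+(v+z,\ v-z).$$
The target is $\theta=o+b$, which has $z=0$ and $v=\frac12$.

Choose $0<s\le\frac18$ and $2s\le\sigma\le\frac12$. To draw an example, draw a fair sign $\zeta$ and independently choose one of the following with equal probability:
$$x=s\Big(b+\frac{2\zeta}{\sigma}a\Big),\quad y=u(\langle\theta,x\rangle);\qquad\qquad x=a,\quad y=u(\langle\theta,a\rangle)+\frac{\gamma\sigma}{4}\zeta. \tag{2}$$
This is the *noisy version*. In the *realizable version*, we take $\sigma=2s$ and omit the noise term. In both, $z$ is learned quickly and fluctuates, while $v$ is learned slowly.

Decompose $g=Aa+Bb$, and define the convex set
$$\mathcal K=\{w:\ |z|\le\sigma,\ -\tfrac32\le v\le\tfrac14\}.$$

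**Lemma 3.1.** *Under Assumption 2.2, the examples (2) have $\|x\|\le1$ and $y\in[0,1]$. For every $w\in\mathcal K$:*

1. *$A=\mu(z-z')$ for some random $\mu\in[0,1]$ and $|z'|\le\frac\sigma2(\frac12+\max\{-v,0\})\le\sigma$. In particular $|A|\le2\sigma$.*
2. *$|B|\le\min\{4s^2,\sigma|A|/2\}$ and $B\le s^2(v+\frac32)$.*
3. *$|\mathbb EA-\bar\mu z|\le2s^2$ for some $\bar\mu\in[\gamma/2,1]$, with $\mathbb EA=\bar\mu z$ if $o=0$. Also $\mathbb EA^2\ge\gamma^2\sigma^2/128$.*
4. *If $v\le0$ and $|z|\le\frac\sigma2(\frac12+\frac\gamma4)$, then $\mathbb EB\le-\gamma s^2/16$.*
5. *$\varepsilon(w)\ge\gamma^2s^2/32$.*

*Proof.* The first feature has squared norm $s^2/2+2s^2/\sigma^2\le1$. All arguments of $u$ below lie in $[-1,1]$.

For the first kind of example, the residual is
$$e_\zeta=\mu_\zeta\, s\,\big(v-\tfrac12+2\zeta z/\sigma\big),\qquad \mu_\zeta\in[\gamma,1],$$
and $A=2s\zeta e_\zeta/\sigma$, $B=se_\zeta$. Item 1 holds with $z'=\zeta\frac\sigma2(\frac12-v)$. Item 2 holds because the bracket lies in $[-4,v+\frac32]$.

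For the second kind, the intermediate value theorem gives $y=u(\langle\theta,a\rangle+z')$ with $|z'|\le\sigma/4$. So $y\in[0,1]$, item 1 holds, and $B=0$.

Since $v\le\frac14$, we have $\mathbb E_\zeta e_\zeta^2\ge\gamma^2s^2/16$. This gives item 5, and the bound on $\mathbb EA^2$ in the realizable version. In the noisy version, label noise alone gives $\mathbb EA^2\ge\gamma^2\sigma^2/32$. Under the hypotheses of item 4, one residual $e_\zeta$ is at most $-\gamma s/2$ and the other is at most $\gamma s/4$, which proves that item.

For fixed $v$, the derivative of $\mathbb EA$ in $z$ lies in $[\gamma/2,1]$. At $z=0$, with $c=2s\langle o,a\rangle/\sigma$, evenness of $u'$ gives
$$\mathbb EA=\frac{s}{2\sigma}\int_{s\langle\theta,b\rangle}^{s\langle w,b\rangle}\big(u'(c+t)-u'(c-t)\big)\,dt .$$
This vanishes if $o=0$. In general, the interval has length at most $2s$ and the integrand has magnitude at most $4s$, so $|\mathbb EA|\le2s^2$. ∎

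By item 5, a lower bound follows if the iterates never leave $\mathcal K$.

### 3.2 A conservation law

Define
$$Q(w)=\big\langle\nabla\psi(w)-\nabla\psi(o),\,(1,1)\big\rangle .$$
Because $a$ is orthogonal to $(1,1)$, the flow (1) satisfies
$$\dot Q=-B. \tag{3}$$
Thus the large, fluctuating component $A$ conserves $Q$, whatever the potential. Only the small component $B$, of order $s^2$, changes it.

## 4 Discrete-time algorithms

Applying Euler's method to the two forms of (1), with a fresh example at each step, gives
$$\nabla\psi(w^{(k+1)})=\nabla\psi(w^{(k)})-\lambda_kg^{(k)}, \tag{M}$$
$$w^{(k+1)}=w^{(k)}-\lambda_kP(w^{(k)})g^{(k)}. \tag{N}$$
Iteration (M) is the stochastic Reflectron with the GLM-tron pseudogradient and no projection. It satisfies $\Delta Q=-\lambda B$ exactly. For comparison, we record its guarantee in the form due to Srebro et al. (2010).

**Lemma 4.1.** *Let $\psi$ be differentiable and $\kappa^{-1}$-strongly convex. With a suitable constant step size, the average $\bar w$ of the first $n$ iterates of (M) satisfies $\mathbb E\varepsilon(\bar w)\le Cr_1(n,\nu)$. Here $C$ depends only on $\kappa$ and $d_\psi(\theta\|w^{(0)})$.*

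To see what changes under (N), fix $\alpha\in[0,1)$ and $\omega\in(0,\frac1{10}]$, and set
$$p(t)=\begin{cases}1,&t\le0,\\ 1+\omega\min\{t,1\}^\alpha,&t>0,\end{cases}\qquad \phi(t)=\int_0^t\frac{dt'}{p(t')},\qquad \psi_\alpha(w)=\sum_i\int_0^{w_i}\phi(t)\,dt .$$
For this potential, (N) gives coordinate $i$ the learning rate $\lambda p_i$, where $p_i=p(w_i)$. This also defines the update at $w_i=0$ when $\alpha=0$. In that case, positive weights simply receive a learning rate $1+\omega$ times as large as the others.

Let $\chi(t)=t-\phi(t)$. It is nonnegative and convex, with subgradient $\chi'=1-1/p$. Put $X=\chi(w_1)+\chi(w_2)$.

**Lemma 4.2.** *Let $\psi=\psi_\alpha$, $o=0$, $w\in\mathcal K$ and $\lambda\le1$. One step of (N) satisfies*
$$\Delta Q=-\lambda B-L,\qquad \Delta X=L-\frac\lambda2\big[(p_1-p_2)A+(p_1+p_2-2)B\big],$$
*where $0\le L\le(\lambda\sigma)^{1+\alpha}$.*

*Proof.* Let $L=\sum_i[\chi(w_i^+)-\chi(w_i)-\chi'(w_i)\Delta w_i]$, which is nonnegative by convexity. Both identities follow from $\Delta w_i=-\lambda p_ig_i$ and $g=\frac12(B+A,B-A)$. Lemma 3.1 gives $|\Delta w_i|\le1.4\lambda\sigma$. Since $|\chi'(t)-\chi'(t')|\le\omega|t-t'|^\alpha$, we get $L\le2\omega(1.4\lambda\sigma)^{1+\alpha}\le(\lambda\sigma)^{1+\alpha}$. ∎

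The error $L$ never changes sign, so it accumulates. The following heuristic, which the proofs do not use, predicts its effect. The coordinate $z$ fluctuates at scale $\sigma\sqrt\lambda$, and near the origin this drains $Q$ at rate $(\sigma\sqrt\lambda)^{1+\alpha}$ per unit of flow time. Learning requires this rate to be below $s^2$. It also requires $\lambda ns^2\gtrsim1$. The two requirements conflict when $s^2\ll r_\alpha$.

## 5 Stochastic optimization

We begin with the lower bounds. Their constants, and the meaning of "sufficiently large $n$", depend only on the potential and on $\gamma$. The remaining proofs are in Appendix B.

For $\psi=\frac12\|w\|_q^2$, the inverse Hessian is
$$P(w)=\frac{1}{q-1}\operatorname{diag}\Big(\frac{|w_i|^{2-q}}{\|w\|_q^{2-q}}\Big)-\frac{2-q}{q-1}\,\frac{ww^\top}{\|w\|_q^2}, \tag{4}$$
which extends continuously to every $w\ne0$.

**Theorem 5.1.** *Let $1<q<2$ and $\psi=\frac12\|w\|_q^2$ on $\mathbb R^2$, and let Assumption 2.2 hold. There is an initialization off the coordinate axes with the following property. For all sufficiently large $n$ and every $\nu\in[0,1]$, there is a distribution with noise level at most $\nu$ such that, for every constant step size $\lambda\in(0,1]$, iteration (N) satisfies*
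$$\min_{w\in\operatorname{conv}\{w^{(0)},\dots,w^{(n)}\}}\varepsilon(w)\ \ge\ \frac{c\,r_0(n,\nu)}{\log^5n}$$
*with probability at least $1-1/n$.*

At $q=2$, the iterations (M) and (N) coincide and attain $r_1$. The exponent therefore drops discontinuously as soon as $q<2$.

The matrix (4) degenerates on the axes. The next theorem shows that degeneracy is not needed, since $\psi_\alpha$ has condition number at most $1+\omega$. Call a schedule *unimodal* if it is first nondecreasing and then nonincreasing. This includes constant steps, decaying steps, and warm-up followed by decay.

**Theorem 5.2.** *Let $\psi=\psi_\alpha$ on $\mathbb R^2$ with $0\le\alpha<1$, and let Assumption 2.2 hold. For all sufficiently large $n$ and every $\nu\in[0,1]$, there is a distribution with noise level at most $\nu$ for which the following holds. Run (N) with deterministic step sizes in $(0,1]$, either from the origin with any nonincreasing schedule, or from $-\frac1{10}(1,1)$ with any unimodal schedule. Then, with probability at least $1-1/n$,*
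$$\min_{w\in\operatorname{conv}\{w^{(0)},\dots,w^{(n)}\}}\varepsilon(w)\ \ge\ \begin{cases}c\,r_\alpha(n,\nu),&\alpha>0,\\ c\,r_0(n,\nu)/\log n,&\alpha=0.\end{cases}$$

Both proofs confine the iterates to $\mathcal K$, so projecting onto any set containing $\mathcal K$ would change nothing. We now give upper bounds, valid in every dimension.

**Theorem 5.3.** *Let $0<\alpha\le1$. Suppose that for all $w,w'\in\mathbb R^d$,*
$$\kappa^{-1}I\preceq\nabla^2\psi(w)\preceq I,\qquad \|\nabla^2\psi(w)-\nabla^2\psi(w')\|\le M\|w-w'\|^\alpha .$$
*For every $\delta\in(0,1)$, there are a constant step size $\lambda\le1$ and an integer $n'\le n$ such that the average $\bar w$ of the first $n'$ iterates of (N) satisfies*
$$\varepsilon(\bar w)\le C\,r_\alpha(n,\nu)$$
*with probability at least $1-\delta$. The constant $C$ depends only on $\alpha,\kappa,M,\delta$. The choices of $\lambda$ and $n'$ depend only on these and on $n,\nu$.*

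**Theorem 5.4.** *Let $\psi=\psi_0$ on $\mathbb R^d$ and $n\ge2$. With a constant step size depending only on $n$ and $\nu$, the average $\bar w$ of the first $n$ iterates of (N) satisfies $\mathbb E\varepsilon(\bar w)\le C\,r_0(n,\nu)\log n$, for an absolute constant $C$.*

Combining these results gives the last two rows of the table.

**Corollary 5.1 (Hölder geometries).** *Fix $\kappa>1$, $M>0$, $0<\alpha<1$ and a confidence level. Over the potentials of Theorem 5.3 and the problems of Assumption 2.1, the worst-case excess risk of (N) with the best unimodal schedule in $(0,1]$ is $\Theta(r_\alpha(n,\nu))$. Among these Hölder classes, the mirror rate $r_1$ is guaranteed only at the endpoint $\alpha=1$.*

**Corollary 5.2 (sign-dependent learning rates).** *Multiply the learning rate of positive weights in the stochastic GLM-tron by $1.01$. Its optimally tuned worst-case rate, over the same schedules, becomes $\tilde\Theta(n^{-1/3})$ under bounded noise and $\tilde\Theta(n^{-1/2})$ on realizable data.*

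## 6 Conclusions and future directions

The stochastic guarantees of the Reflectron depend on its discretization as well as on its geometry. Natural gradient steps retain them for well-conditioned potentials with a Lipschitz Hessian. They lose a power of $n$ for every smaller Hölder exponent, and for every $q$-norm potential with $1<q<2$.

Several questions remain open. We have no matching upper bound for the $q$-norm potentials, and logarithmic gaps remain at $\alpha=0$. Our lower bounds do not cover minibatches or cyclic schedules. Periods with very small steps could let the iterate cross our barriers, and it would be useful to know whether some cyclic schedule restores the mirror rates for all potentials.

## A Preliminary results

The upper bounds use the matching loss of Auer et al. (1995),
$$F(w)=\mathbb E\int_{\langle\theta,x\rangle}^{\langle w,x\rangle}\big(u(t)-u(\langle\theta,x\rangle)\big)\,dt .$$
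It is convex and 1-smooth, with $F(\theta)=0$ and $\nabla F=\mathbb Eg$. Since $u$ is monotone and 1-Lipschitz, the integral is at least half the square of its integrand at the endpoint $\langle w,x\rangle$. Hence
$$\varepsilon\le2F,\qquad \mathbb E\|g\|^2\le\nu^2+2F,\qquad F(w)\le\langle\nabla F(w),w-\theta\rangle. \tag{5}$$
With $D(w)=d_\psi(\theta\|w)$, expanding the definitions gives
$$D(w')-D(w)=\langle\nabla\psi(w')-\nabla\psi(w),\,w-\theta\rangle+d_\psi(w\|w'). \tag{6}$$

The lower bounds use Ville's inequality: a nonnegative supermartingale started at $Z_0$ reaches level $t$ with probability at most $Z_0/t$. The following consequence is a standard drift estimate in the style of Hajek (1982).

**Lemma A.1.** *Let $Z_k$ be adapted with $Z_0\le l$, and let $\tau\le n$ be a stopping time. Suppose $\Delta Z_k\le h$ for $k<\tau$. Whenever also $l<Z_k\le l+2h$, suppose that $|\Delta Z_k|\le d$ and that its conditional mean is at most $-m<0$. Then*
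$$\Pr\Big(\max_{k\le\tau}Z_k>l+2h\Big)\le n\,e^{-2mh/d^2}.$$

*Proof.* On this event, there is an index $j$ with $Z_j\in(l,l+h]$, after which $Z$ leaves $(l,l+2h]$ upward. Fix $j$. By Hoeffding's lemma, $\exp(2mZ_k/d^2)$ is a supermartingale from time $j$ until it leaves the interval or time $\tau$ is reached. Apply Ville's inequality and sum over $j$. ∎

## B Omitted proofs

### B.1 Proof of Lemma 4.1

Strong convexity gives $d_\psi(w\|w^+)\le\kappa\lambda^2\|g\|^2/2$. For $\lambda\le1/(2\kappa)$, (5) and (6) imply $\mathbb E\Delta D\le-\lambda F/2+\kappa\lambda^2\nu^2/2$. Summing and using convexity of $F$,
$$\mathbb E\varepsilon(\bar w)\le\frac{4D(w^{(0)})}{\lambda n}+2\kappa\lambda\nu^2 .$$
Take $\lambda=\min\{1/(2\kappa),1/(\nu\sqrt n)\}$. ∎

### B.2 Proof of Theorem 5.1

**Parameters.** Take $o=(0,-\frac12)$, $r=r_0(n,\nu)$ and $s^2=r/\log^5n$. If $\nu^2\ge n^{-1/2}$, use the noisy version of (2) with $\sigma=\nu/\log^2n$. Otherwise use the realizable version. For large $n$ these choices are admissible, and $\sigma\le1/\log^2n$. Set
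$$\lambda_*=\frac1{ns^2\log n},\qquad \ell=\sigma\sqrt{\max\{\lambda,\lambda_*\}}\,\log n .$$
In both versions $\lambda_*\le1$ and $\sigma^2\lambda_*\ge r^2/\log n$. Therefore, uniformly in $\lambda$ and $\nu$,
$$\ell\to0,\qquad \lambda\sigma\le\frac{\ell}{\log n},\qquad s^2=o\Big(\frac{\sigma\sqrt{\lambda_*}}{\log n}\Big). \tag{7}$$

**Local estimates.** Work in $\mathcal U=\{|v|\le V,\ |z|\le V\}$. The constant $V\le\gamma/4$ is chosen small enough that the estimates below hold on the square of twice this size. Implied constants depend only on $q$ and $\gamma$.

By (4), $P$ is continuous at $o$ and $P(o)=\operatorname{diag}(0,1)$. Since $|B|\le\sigma|A|/2$, we have $\Delta z=-\lambda\mu_1A$ with $\mu_1\in[\frac15,\frac13]$. By Lemma 3.1(1), $z^+$ is a convex combination of $z$ and $z'$. Starting from $z=0$, induction gives
$$|z|\le\tfrac\sigma2\big(\tfrac12+V\big) \tag{8}$$
as long as the iterates stay in $\mathcal U$. They then also lie in $\mathcal K$.

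Write $t=w_1$ and $\varphi(t)=\operatorname{sgn}(t)|t|^{q-1}$. We have $\partial_i\psi=\|w\|_q^{2-q}\varphi(w_i)$ and $w_2=-\frac12+t-2z$, so
$$Q+2z=\|w\|_q^{2-q}\varphi(t)+t+O(|t|^q). \tag{9}$$
Thus $Q+2z$ has the sign of $t$ and magnitude of order $|t|^{q-1}$. For $t\ne0$, differentiation gives
$$-\operatorname{sgn}(t)\,\partial_{11}Q\asymp|t|^{q-3},\qquad \partial_{12}Q=O(|t|^{q-2}),\qquad \partial_{22}Q=O(1).$$
By (4), $P_{11}\asymp|t|^{2-q}$ and $P_{12}=O(|t|)$. Hence
$$|\Delta w_1|\asymp\lambda|t|^{2-q}|A|,\qquad |\Delta w_2|=O(\lambda|A|).$$

Suppose $|t|^{q-1}\ge C_1\lambda\sigma$ for a large constant $C_1$. Then $|\Delta w_1|\le|t|/2$, and Taylor's theorem applies to $Q$ along the step. The first-order term is $-\lambda B$, as in (3). The $\partial_{11}$ term has the sign of $-t$ and magnitude of order $\lambda^2A^2|t|^{1-q}$. For small $V$ it dominates the other second-order terms, which are $O(\lambda^2A^2)$. With (7) and (9), this proves
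$$\Delta Q=-\lambda B-\vartheta\,\frac{\lambda^2A^2}{Q},\quad \vartheta\asymp1,\qquad\text{whenever }|Q|\ge4\ell\text{ and }|z|\le\ell. \tag{10}$$

The same expansion gives $|\Delta Q|=O(\lambda\sigma)$ whenever $|t|^{q-1}\ge C_1\lambda\sigma$. In the opposite case, the estimate on $\Delta w_1$ gives $|t^+|^{q-1}=O(\lambda\sigma)$, and (9) again gives $|\Delta Q|=O(\lambda\sigma)$. So every step changes $z$ and $Q$ by $o(\ell)$.

**Confinement.** By (9), there is a constant $\bar Q>0$ such that, for large $n$, all points of
$$\mathcal S=\{w\in\mathcal U:\ |z|\le\ell,\ |Q|\le\bar Q\}$$
have $|v|\le V/2$. Initialize at $o-\iota(1,1)$, with a constant $\iota>0$ small enough that this point is in $\mathcal U$ and has $-\bar Q/2\le Q\le0$. A step from $\mathcal S$ cannot leave $\mathcal U$, so an exit requires $|z|>\ell$ or $|Q|>\bar Q$. We bound each possibility with Lemma A.1, stopped at the first exit from $\mathcal S$.

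*Exit through $|z|>\ell$.* For $\ell/2<|z|\le\ell$, Lemma 3.1(2,3) and (7) give an inward drift of at least $c\lambda\ell$. Increments are $O(\lambda\sigma)$. The probability is at most $2n\exp(-c\ell^2/(\lambda\sigma^2))\le2ne^{-c\log^2n}$.

*Exit through $Q<-\bar Q$.* For $-\bar Q\le Q<-\bar Q/2$, (9) implies $v\le0$. By (8), (10) and Lemma 3.1(3,4), the upward drift is at least $c(\lambda s^2+\lambda^2\sigma^2)$. Increments are at most a constant multiple of this quantity, which is $O(\sigma^2)$. The probability is at most $ne^{-c/\sigma^2}$.

*Exit through $Q>\bar Q$.* If $\lambda<\lambda_*$, then (10) gives $\Delta Q\le4\lambda s^2$ whenever $Q\ge4\ell$. Hence $Q\le5\ell+4/\log n<\bar Q$ throughout.

If $\lambda\ge\lambda_*$, then (7) gives $\lambda s^2=o(\lambda^2\sigma^2/\ell)$. For $4\ell<Q\le6\ell$, (10) and Lemma 3.1(3) give drift at most $-c\lambda^2\sigma^2/\ell$ and increments $O(\lambda^2\sigma^2/\ell)$. So $Q$ exceeds $6\ell$ with probability at most $ne^{-c\log^2n}$.

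For large $n$, these probabilities sum to at most $1/n$. Otherwise all iterates lie in $\mathcal K$, and Lemma 3.1(5) applies to their convex hull. ∎

### B.3 Proof of Theorem 5.2

Take $o=0$. The parameters of (2) are chosen in Step 4.

**Step 1: it suffices to keep $Q\le\frac18$.** Let $w\in\mathcal K$. Since $|B|\le|A|/4$,
$$\Delta z=-\frac\lambda4\big[(p_1+p_2)A+(p_1-p_2)B\big]=-\lambda\mu_1A,\qquad \mu_1\in[\tfrac14,1]. \tag{11}$$
Lemma 3.1(1) then gives $|z^+|\le\sigma$.

Next, $v^+\ge-\frac32$. If $v\ge-\frac12$, this follows from $|\Delta v|\le1$. If $v<-\frac12$, both coordinates are negative, so $\Delta v=-\lambda B/2\ge-s^2(v+\frac32)/2$.

Finally, $2v=Q+X$ at every point, and $X\le0.2(v+\frac12)$ when $v\ge0$ and $|z|\le\frac12$. Thus $Q^+\le\frac18$ implies $v^+\le\frac18$. The iterates therefore stay in $\mathcal K$ as long as $Q\le\frac18$.

**Step 2: a drift inequality.** Fix the constants
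$$t_0=2^{-10}\gamma,\qquad c_0=\omega t_0^2/4,\qquad c_1=\gamma c_0/32,\qquad c_2=c_1t_0^2/4 .$$
For a step size $\lambda$, put $\ell=8\sigma\sqrt\lambda$ and $\eta=\ell^{1+\alpha}$. With $f(t)=e^{-t^2/2}$, define
$$H_\lambda(w)=X+\eta\big(2+c_1f(z/\ell)\big).$$
We claim that if $w\in\mathcal K$ and $0<Q\le t_0\ell$, then
$$\mathbb E\big[H_\lambda(w^+)-L\big]\le(1-c_2\lambda)H_\lambda(w)+5\lambda s^2. \tag{12}$$

Since $p$ is nondecreasing, $(p_1-p_2)z\ge0$. Lemmas 3.1 and 4.2 give
$$\mathbb E[\Delta X-L]\le-\frac{\gamma\lambda}4(p_1-p_2)z+\lambda s^2. \tag{13}$$
From (11) and Lemma 3.1,
$$|\mathbb E\Delta z|\le\lambda(|z|+s^2),\qquad |\Delta z|\le\ell\sqrt\lambda/4,\qquad \mathbb E(\Delta z)^2\ge8\lambda t_0^2\ell^2 .$$
The function $f$ satisfies $|f'|\le1$, $|tf'(t)|\le\min\{1,t^2\}$ and $f''\le1$. Also $f''\le-\frac12$ on $[-\frac12,\frac12]$. Taylor's theorem yields
$$\mathbb E\Delta f(z/\ell)\le\frac{\lambda s^2}{\ell}+\begin{cases}-\lambda t_0^2,&|z|\le t_0\ell,\\ 2\lambda,&|z|>t_0\ell.\end{cases} \tag{14}$$
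As $\eta/\ell\le4$, the terms involving $s^2$ in (13) and (14) contribute at most $5\lambda s^2$ to (12).

We have $v\ge Q/2>0$. If $v>|z|$, both coordinates are positive, so $2v\le(1+\omega)Q$. In all cases, therefore, $v\le\max\{|z|,t_0\ell\}$.

*Case $|z|\le t_0\ell$.* Both coordinates are at most $2t_0\ell$, so $X\le\eta$ and $H_\lambda\le4\eta$. By (13) and (14), the remaining drift is at most $-c_1t_0^2\lambda\eta\le-c_2\lambda H_\lambda$.

*Case $|z|>t_0\ell$.* One coordinate is nonpositive, and the other equals some $m\in[|z|,2|z|]$. So $X=\chi(m)$, and
$$c_0\eta\le\frac\omega4|z|^{1+\alpha}\le X\le m\chi'(m)\le2(p_1-p_2)z .$$
The remaining drift is at most $-\gamma\lambda X/8+2c_1\lambda\eta\le-\gamma\lambda X/16$. Since $H_\lambda\le4X/c_0$, this is at most $-c_2\lambda H_\lambda$. This proves (12).

**Step 3: an exponential supermartingale.** Suppose that $0<\varrho\le\eta$ and $9s^2\le c_2\varrho$. Let $Y=H_\lambda(w^+)-L$. Lemma 4.2 gives $L\le\eta$, so $Y\ge\eta\ge\varrho$. Hence
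$$e^{-L/\varrho}H_\lambda(w^+)=e^{-L/\varrho}(Y+L)\le e^{-L/\varrho}(1+L/\varrho)Y\le Y .$$
Now use $\Delta Q\le4\lambda s^2-L$, inequality (12), and $H_\lambda\ge\varrho$. Under the hypotheses of (12),
$$\mathbb E\big[e^{Q^+/\varrho}H_\lambda(w^+)\big]\le e^{\lambda(9s^2/\varrho-c_2)}\,e^{Q/\varrho}H_\lambda(w)\le e^{Q/\varrho}H_\lambda(w). \tag{15}$$
To allow changing steps, note that $0\le\partial\log H_\lambda/\partial\log\ell\le3$. Therefore
$$H_{\lambda'}\le\max\{1,\lambda'/\lambda\}^{3/2}H_\lambda. \tag{16}$$

**Step 4: parameters.** Let $r=r_\alpha(n,\nu)$. Put $\Lambda=\log n$ if $\alpha=0$, and $\Lambda=1$ otherwise. Set
$$\varrho=\frac{t_0r}{6\Lambda},\qquad s^2=\frac{c_2\varrho}9,\qquad h=t_0r^{\frac1{1+\alpha}},\qquad \lambda_*=\frac1{40ns^2}.$$
If $\nu^2\ge n^{-(1+\alpha)/2}$, use the noisy version with $\sigma=\nu/2$. It is admissible because $r\le\nu^2$. Otherwise use the realizable version. We have $1/n\le r\le n^{-1/3}$ and $\lambda_*\ge1/n$, and $h/\varrho\ge6\log n$ for large $n$.

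Call a step *large* if $\lambda_k\ge\lambda_*$. For such a step, in both versions,
$$\ell^2\ge\frac{1.6\,\sigma^2}{ns^2}\ge r^{\frac2{1+\alpha}} .$$
So $h\le t_0\ell$ and $\varrho\le r\le\eta$. Thus (15) holds for every large step taken from a point of $\mathcal K$ with $0<Q\le h$.

**Step 5: conclusion.** Write $Q_k=Q(w^{(k)})$. While the iterates lie in $\mathcal K$, all small steps together raise $Q$ by at most $4ns^2\lambda_*=\frac1{10}$. This settles the case with no large steps.

Otherwise the large steps form an interval, and $Q\le0$ at its start. Indeed, either the interval starts at time zero, or $Q_0=-\frac15$ and only small steps precede it.

Suppose $Q$ exceeds $h$ during this interval. Then, for some $j$, a large step brings it from $Q_{j-1}\le0$ to $0<Q_j\le4s^2\le\varrho$, with $w^{(j)}\in\mathcal K$, and it next leaves $(0,h]$ upward. Fix $j$ and condition on such a state at time $j$. Consider
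$$Z_k=e^{Q_k/\varrho}\,H_{\lambda_{k-1}}(w^{(k)})\prod_{i=j}^{k-1}\max\{1,\lambda_i/\lambda_{i-1}\}^{-3/2},$$
stopped when $Q$ leaves $(0,h]$ or the large steps end. By Step 1, (15) and (16), it is a nonnegative supermartingale.

We have $Z_j\le140$, because $X\le1$ and $\eta\le16$. By unimodality, the product is at least $\lambda_*^{3/2}$. At an upward exit, therefore,
$$Z_k\ge e^{h/\varrho}\,r\,\lambda_*^{3/2}\ge n^{7/2}.$$
Ville's inequality and a union bound over $j$ give probability at most $140n^{-5/2}\le1/n$.

Outside this event, $Q\le h+\frac1{10}\le\frac18$ at all times. Step 1 and Lemma 3.1(5) complete the proof. ∎

### B.4 Proof of Theorem 5.3

We expand $\nabla\psi$ over blocks of steps, so that sampling noise cancels before the Hölder remainder is taken. The constants $K,K_1\ge1$ below depend only on $\alpha,\kappa,M$.

**One block.** Let $\lambda=1/m$ for an integer $m$. Consider a block of $m$ steps, relabeled $w=w^{(0)},\dots,w^{(m)}$, and condition on its starting point. Define
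$$\bar F=\lambda\sum_{i<m}\mathbb EF(w^{(i)}),\qquad \mathcal G=\lambda\sum_{i<m}\mathbb E\|\nabla F(w^{(i)})\|^2,\qquad \mathcal V=\lambda^2\sum_{i<m}\mathbb E\|g^{(i)}\|^2,$$
and let $S=\mathcal G+\mathcal V$. By (5), $\mathcal V\le\lambda(\nu^2+2\bar F)$.

Split the displacement into its drift and martingale parts. Since $I\preceq P\preceq\kappa I$,
$$\mathbb E\|w^{(i)}-w\|^2\le2\kappa^2S\qquad(i\le m). \tag{17}$$
Smoothness gives $\mathbb E\Delta F\le-\lambda\|\nabla F\|^2+\frac{\kappa^2\lambda^2}2\mathbb E\|g\|^2$ at each step. Summing from the start of the block gives the first inequality below. Summing from each intermediate point and averaging gives the second:
$$\mathbb EF(w^{(m)})\le F(w)-\mathcal G+\tfrac{\kappa^2}2\mathcal V,\qquad \mathbb EF(w^{(m)})\le\bar F+\tfrac{\kappa^2}2\mathcal V. \tag{18}$$

The Hölder condition gives
$$\|\nabla\psi(w^{(m)})-\nabla\psi(w)-\nabla^2\psi(w)(w^{(m)}-w)\|\le M\|w^{(m)}-w\|^{1+\alpha},$$
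$$\|\nabla^2\psi(w)P(w^{(i)})-I\|\le\kappa M\|w^{(i)}-w\|^\alpha .$$
Moreover, $\mathbb E[w^{(m)}-w]=-\lambda\sum_i\mathbb E[P(w^{(i)})\nabla F(w^{(i)})]$. By (17) and the Cauchy–Schwarz and Jensen inequalities,
$$\Big\|\mathbb E\big[\nabla\psi(w^{(m)})-\nabla\psi(w)\big]+\lambda\sum_{i<m}\mathbb E\nabla F(w^{(i)})\Big\|=O\big(S^{\frac{1+\alpha}2}\big).$$
Insert this in (6). Use $d_\psi(w\|w^{(m)})\le\frac12\|w^{(m)}-w\|^2$ and
$$\langle\nabla F(w^{(i)}),w-\theta\rangle\ge F(w^{(i)})-\|\nabla F(w^{(i)})\|\,\|w^{(i)}-w\| .$$
Applying (17) again, we obtain
$$\mathbb ED(w^{(m)})\le D(w)-\bar F+KS+K\|w-\theta\|S^{\frac{1+\alpha}2}. \tag{19}$$

**Absorbing the errors.** Fix $R\ge2$. Let $T_0=(2KR)^{2/(1+\alpha)}$ and $\beta=\frac{1+\alpha}{1-\alpha}$. If $\|w-\theta\|\le R$ and $T\ge T_0$, Young's inequality bounds the last two terms of (19) by
$$\tfrac12TS+\tfrac12(T_0S)^{\frac{1+\alpha}2}\le TS+(T_0/T)^\beta .$$
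When $\alpha=1$, the term $(T_0/T)^\beta$ is omitted here and below, and $1/\beta=0$.

Let $T\le T'\le T+\frac14$ and suppose $16\kappa^2\lambda T\le1$. Add $T$ times the first inequality of (18) and $T'-T$ times the second to (19). The terms in $\mathcal G$ cancel, and those in $\mathcal V$ total at most $2\kappa^2T\mathcal V$. This leaves
$$\mathbb E\big[D(w^{(m)})+T'F(w^{(m)})\big]\le D(w)+TF(w)-\tfrac12\bar F+2\kappa^2T\lambda\nu^2+(T_0/T)^\beta. \tag{20}$$

**Summing over blocks.** Let $c=1/(32\kappa^2T_0)$ and $N=\lfloor c/r_\alpha\rfloor$. If $N=0$, the theorem follows from $\varepsilon\le1$. Otherwise use $N$ blocks of length $m=\lfloor n/N\rfloor$, so that $\lambda\le2N/n$. In block $j$, use the weight
$$T_j=\min\{T_0+j/4,\ T_0N^{1/\beta}\}.$$
The definition of $r_\alpha$ gives
$$\lambda T_j\le\frac{2T_0N^{\frac2{1+\alpha}}}{n}\le2cT_0,\qquad \sum_{j<N}T_j\lambda\nu^2\le\frac{2T_0N^{\frac{3+\alpha}{1+\alpha}}\nu^2}{n}\le2cT_0 .$$
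The first bound permits the use of (20). Since $\beta>1$, we also have $\sum_{j<N}(T_0/T_j)^\beta\le2+4T_0/(\beta-1)$.

Return to the original indexing. Let $J$ be the first $j<N$ with $\|w^{(jm)}-\theta\|>R$, and set $J=N$ if there is none. Summing (20) over $j<J$ yields
$$\mathbb ED(w^{(Jm)})+\frac\lambda2\,\mathbb E\sum_{k<Jm}F(w^{(k)})\le K_1T_0 .$$
Strong convexity gives $\Pr(J<N)\le2\kappa K_1T_0/R^2$. Since $T_0=o(R^2)$, we can fix $R$ so that this is at most $\delta/2$. By Markov's inequality, with probability at least $1-\delta$,
$$\lambda\sum_{k<Nm}F(w^{(k)})\le4K_1T_0/\delta .$$
Take $n'=Nm$. Convexity and (5) give $\varepsilon(\bar w)\le8K_1T_0/(\delta N)\le Cr_\alpha$. ∎

### B.5 Proof of Theorem 5.4

The potential $\psi_0$ is nonnegative and 1-smooth. It satisfies $P(w)\nabla\psi_0(w)=w$, with $P\succeq I$ and $\|P\|^2\le2$. Therefore
$$\mathbb E\Delta\psi_0\le-\lambda\langle\nabla F,w\rangle+\lambda^2(\nu^2+2F),\qquad \mathbb E\Delta F\le-\lambda\|\nabla F\|^2+\lambda^2(\nu^2+2F).$$
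By (5) and $\|\theta\|\le1$, for every $T>0$,
$$-\langle\nabla F,w\rangle\le-F+\|\nabla F\|\le-F+T\|\nabla F\|^2+\frac1{4T}.$$

Let $N=1/(5r_0)$ and $\lambda=N/n$. We may assume $N\ge1$, since otherwise the claim follows from $\varepsilon\le1$. Put $T_k=1+\lambda k/4$ and $\Phi_k=\psi_0(w^{(k)})+T_kF(w^{(k)})$. As $1+T_{k+1}\le3N$,
$$\mathbb E\Delta\Phi_k\le-\tfrac34\lambda F+\frac{\lambda}{4T_{k+1}}+3N\lambda^2(\nu^2+2F).$$
The choice of $N$ gives $\lambda N\le\frac1{25}$ and $3N\lambda^2n\nu^2\le1$. Summing, and using $\Phi_0\le3$,
$$\frac\lambda2\sum_{k<n}\mathbb EF(w^{(k)})\le4+\log(1+N).$$
Hence $\mathbb E\varepsilon(\bar w)\le4\big(4+\log(1+N)\big)/N\le Cr_0\log n$. ∎
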